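# Local Steps along the Nesterov Ray: Optimal Round Complexity of Non-Convex Federated Learning at Every Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedNSAM combines global Nesterov momentum with perturbations of radius $\rho$ for federated learning (FL). Its convergence theorem sends $\rho$ to zero, keeps data heterogeneity in the leading term, and shows no acceleration. We determine, up to constant factors, the number of rounds needed to reach a point that is $\epsilon$-stationary at radius $\rho$ in the Goldstein sense. There are $N$ clients, of which $S$ take part in each round and compute $K$ gradients each. At $\rho=0$ the measure is the gradient norm, and our bound improves those of FedNSAM and SCAFFOLD-M. For a fixed radius $0<\rho\lesssim\sqrt{\Delta/L}$ and small $\epsilon$, the optimal number of rounds is

$$\Theta\Big(\frac{\Delta\sqrt L}{\sqrt\rho\,\epsilon^{3/2}}\Big(1+\frac{N^{3/4}}{S}+\frac{N}{SK}\Big)+\frac{\Delta\sigma^2}{SK\rho\,\epsilon^3}\Big).$$

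Local computation therefore saves a factor of up to $N^{1/4}$, even with exact gradients and dissimilar clients. The rate is attained by **FedRay**, whose clients work along the ray predicted by the global momentum. The lower bound holds for all randomized algorithms.

## 1 Introduction

In FL, a server trains a model by contacting a few clients in each round. Communication is expensive and client losses differ, so the central theoretical question is how many rounds are needed.

Liu et al. [1] proposed FedNSAM, which extrapolates along a global momentum and then perturbs the model by a vector of length $\rho$. Their main theorem gives a $T^{-1/2}$ rate after $T$ rounds. It requires $\rho=T^{-1/2}$, and its leading term grows with both the heterogeneity and the momentum parameter. Local steps help in that bound only by averaging gradient noise.

We keep the radius as a free parameter of the guarantee and ask what momentum and local steps can achieve. The answer has three parts: the number of sequential steps, the number of client contacts, and the number of gradient evaluations. At radius zero and with exact gradients, the last two have the same order. At larger radii they separate. Global momentum makes the trajectory predictable, so one contact can supply gradients for several future steps.

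**Contributions.**

- We give a convergence theorem for every $\rho\ge0$, under mean-square versions of the assumptions of [1] (Theorem 1). Its case $\rho=0$ improves the main bound of [1].
- We prove a matching lower bound with no logarithmic gap (Theorem 2).
- We identify how local steps affect the cost of partial participation at positive radius. This is the main new content. It rests on a two-momentum energy inequality and on a periodic hard instance that is not a zero-chain.

## 2 Related Work

**• Heterogeneity and partial participation.** SCAFFOLD [2] removes heterogeneity from the rate by control variates. SCAFFOLD-M [3] lowers its participation factor to $1+N^{2/3}/S$. Patel et al. [4] give variance-reduced methods and lower bounds for smooth sample losses. Sharpness-aware methods are analyzed in [1, 5, 6]. Gradient prediction along a trajectory shared by all clients appears in CTP-FL [7].

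**• Stationarity in a neighborhood.** The complexity of Goldstein stationarity was studied in [8]. Cutkosky et al. [9] obtain $O(\rho^{-1}\epsilon^{-3})$ stochastic gradients, and $O(\rho^{-1/2}\epsilon^{-3/2})$ exact gradients under second-order smoothness. Kornowski [10] shows that the first bound is tight for nonsmooth functions even with exact gradients. Chen et al. [11] treat decentralized Lipschitz losses.

**• Techniques we build on.** The exponential scaling identity is from [12]. Our one-step energy inequality is a discrete form of the analysis of continuized Nesterov momentum in [13]. The tree estimator follows [14, 15]. The powers $N^{2/3}$ and $N^{3/4}$ occur for finite sums under additional curvature conditions in [16, 17]. Our first hard instance combines zero-chains [18], shifted minima [19], block chains [20] and alternating ownership [21]. The gating and random rotation arguments follow [22].

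## 3 Rethinking the Radius in FL

### 3.1 FL Problem Setup

We minimize $F=\frac1N\sum_{i=1}^NF_i$ from a point $\theta_0$ with $F(\theta_0)-\inf F\le\Delta$. The dimension is arbitrary. In each round the server selects at most $S$ clients. Each selected client receives the history, makes at most $K$ adaptive queries to its own stochastic gradient oracle, and reports back.

Let $L$, $\sigma_g^2$ and $\sigma^2$ be the smoothness, heterogeneity and noise constants of Section 5. For a target accuracy $\epsilon$, put

$$D=\frac{L\Delta}{\epsilon^2},\qquad n=\frac{\sigma_g^2}{\epsilon^2},\qquad \nu=\frac{\sigma^2}{\epsilon^2},\qquad \bar n=\min\{n,N\},\qquad \kappa=1+\frac{L\rho}{\epsilon}.$$

### 3.2 The FedNSAM Guarantee

We read Theorem 1 of [1] as a bound on the squared gradient norm, as in its proof. Even with its momentum factors and perturbation term dropped, it reaches $\mathbb E\|\nabla F\|^2\le\epsilon^2$ after

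$$O\Big(D\Big[1+\frac{\nu}{SK}+\Big(1-\frac SN\Big)\frac nS+\sqrt{n+\nu/K}\Big]\Big)\quad\text{rounds}.\tag{1}$$

### 3.3 Stationarity at Radius $\rho$

**Definition 1** (following [9]). $\|\nabla F(\theta)\|_\rho$ is the infimum of $\|\frac1k\sum_{j=1}^k\nabla F(y_j)\|$ over finite lists $y_1,\dots,y_k$ with mean $\theta$ and $\|y_j-\theta\|\le\rho$.

Smoothness gives $\|\nabla F\|_\rho\le\|\nabla F\|\le\|\nabla F\|_\rho+L\rho$. For $\rho\le\epsilon/L$, this is therefore the criterion of [1] up to a constant.

## 4 Proposed Algorithm: FedRay

### 4.1 The Algorithm

FedRay keeps a fast momentum $m_t$ and a global momentum $V_e$, which is frozen during epoch $e$. The fast momentum relaxes toward $V_e$. The iterates then stay near a ray that is known at the start of the epoch.

**Algorithm 1 (FedRay).** Take integers $W\ge2$ and $J\ge1$. Set $M=WJ$, $\lambda=1-1/J$, $R=M(1+\lceil D/M^2\rceil)$ and $m_0=V_0=0$. Epoch $e=0,\dots,R/W-1$ consists of the steps $t=eW+1,\dots,(e+1)W$ and runs as follows.

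1. *Prediction.* Draw independent $s_t\sim\mathrm{Exp}(1)$ and set $z_t=\theta_{eW}+(s_{eW+1}+\dots+s_t)V_e$.
2. *Local work.* Collect estimates $G_t$ of $\nabla F(z_t)$ for the whole epoch.
3. *Extrapolation and update.* For each $t$ in order, set
$$d_t=(1-\tfrac1W)m_{t-1}+\tfrac1WV_e,\qquad y_t=\theta_{t-1}+s_td_t,$$
$$\theta_t=y_t-g_t/L,\qquad m_t=d_t-g_t/L.$$
Here $g_t$ is $G_t$ plus a fresh estimate of $\nabla F(y_t)-\nabla F(z_t)$.
4. *Global momentum.* Set $V_{e+1}=\frac\lambda W\sum_t m_{t-1}$, summing over the epoch.

Finally, draw $a$ uniformly from $\{0,\dots,R-M-1\}$ and output the mean $\hat\theta$ of $y_{a+1},\dots,y_{a+M}$. If $\rho>\epsilon/L$ and these points have diameter greater than $\rho$, repeat the run.

Appendix C specifies the estimators. When heterogeneity is small, step 2 is skipped and $g_t$ is sampled directly at $y_t$.

### 4.2 Discussion

**• Comparison with FedNSAM.** For $J=1$ and $s_t\equiv1$, step 3 is the server recursion of FedNSAM with momentum $1-1/W$. The random $s_t$ allow step size $1/L$ at any momentum. In [1], the step size shrinks quadratically as the momentum approaches one.

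**• Comparison with control variates.** The variance of a control variate depends on the distance from its anchor. In FedRay the anchor moves along the ray, so only the deviation from the ray matters. That deviation is paid for by the energy lost as $m_t$ relaxes toward $V_e$.

## 5 Theoretical Analysis

**Assumption 1** (Smoothness). For all $x,y$, $\frac1N\sum_i\|\nabla F_i(x)-\nabla F_i(y)\|^2\le L^2\|x-y\|^2$.

**Assumption 2** (Heterogeneity). For all $x$, $\frac1N\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\sigma_g^2$. The value $\sigma_g=\infty$ is allowed.

**Assumption 3** (Noise). Each oracle call uses fresh randomness, is unbiased, and has variance at most $\sigma^2$.

The assumptions of [1] imply these. Define the contact cost and the gradient cost by

$$\mathcal C=\min\{n,\ \kappa\sqrt{\bar n},\ N^{3/4}\sqrt\kappa\},\qquad \mathcal G=\nu+\min\{n,\ \kappa\sqrt{\bar n},\ (N\kappa)^{2/3},\ N\sqrt\kappa\}.$$

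### 5.1 Convergence Results

**Theorem 1** (Convergence at every radius). *Under Assumptions 1–3, for all $\epsilon>0$ and $\rho\ge0$, FedRay achieves $\mathbb E\|\nabla F(\hat\theta)\|_\rho^2\le\epsilon^2$ in an expected number of rounds*

$$O\Big(\Big(1+\frac D\kappa\Big)\Big(\sqrt\kappa+\frac{\mathcal C}{S}+\frac{\mathcal G}{SK}\Big)+\frac{\bar n}{S}\Big).$$

*If $\rho\le\epsilon/L$, this round bound holds surely and $\mathbb E\|\nabla F(\hat\theta)\|^2\le\epsilon^2$.*

**Table 1.** Rounds to reach $\mathbb E\|\nabla F\|^2\le\epsilon^2$, for $D\ge1$.

| Method | Rounds |
|---|---|
| FedNSAM [1] | $D\big[1+\frac\nu{SK}+(1-\frac SN)\frac nS+\sqrt{n+\nu/K}\big]$ |
| SCAFFOLD-M [3] | $D\big[1+\frac\nu{SK}+\frac{N^{2/3}}S\big]$, after initializing all clients |
| Theorem 1 at $\rho=0$ | $D\big[1+\frac\nu{SK}+\frac{\sqrt{\bar n}}S\big]+\frac{\bar n}S$ |

The last row never exceeds the order of (1), because $\bar n/S\le2+2(1-S/N)n/S$.

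Theorem 1 lets the server choose its cohorts. If they are instead drawn uniformly, as in [1], and $K\ge2$, the theorem still holds with $N=\infty$ in its formulas (Appendix A).

### 5.2 Lower Bound Analysis

**Theorem 2** (Optimality). *There is an absolute constant $C_0$ with the following property. Suppose $N\ge2$, $n\ge C_0\sqrt\kappa$ and $D\ge C_0(\kappa^2+\sqrt{\bar n})$. Any randomized algorithm that achieves $\mathbb E\|\nabla F(\hat\theta)\|_\rho^2\le\epsilon^2$ on all instances satisfying Assumptions 1–3 has worst-case expected round count*

$$\Omega\Big(\frac D\kappa\Big(\sqrt\kappa+\frac{\mathcal C}{S}+\frac{\mathcal G}{SK}\Big)\Big).$$

Under these conditions $D\ge\kappa$ and $\bar n\le D\mathcal C/\kappa$, so the two theorems match.

**Corollary 3.** *Fix $N\ge2$, $\sigma_g>0$ and $0<\rho\le c\sqrt{\Delta/L}$, where $c$ is a small absolute constant. For all sufficiently small $\epsilon$, uniformly in $S$, $K$ and $\sigma$, the optimal number of rounds is*

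$$\Theta\Big(\frac{\Delta\sqrt L}{\sqrt\rho\,\epsilon^{3/2}}\Big(1+\frac{N^{3/4}}{S}+\frac{N}{SK}\Big)+\frac{\Delta\sigma^2}{SK\rho\,\epsilon^3}\Big).$$

*Proof.* As $\epsilon\to0$, $\kappa\sim L\rho/\epsilon$ and $n=\sigma_g^2/\epsilon^2$. Eventually Theorem 2 applies, $\mathcal C=N^{3/4}\sqrt\kappa$, and $\mathcal G=\nu+N\sqrt\kappa$. ∎

The squared measure thus decays as $T^{-2/3}$ with noise and as $T^{-4/3}$ without it. For $\sigma=0$ and $S=K=1$, the factor $N$ shows that variance reduction cannot beat full gradients at high accuracy. With $K\ge N^{1/4}$ local queries, that factor falls to $N^{3/4}$.

Positive radii also give faster rates for the ordinary gradient. If $\nabla^2F$ is $L_2$-Lipschitz, Taylor's formula gives $\|\nabla F\|\le\|\nabla F\|_\rho+L_2\rho^2/2$. Take $\rho=\sqrt{\epsilon/L_2}$. For small $\epsilon$, Theorem 1 gives $\mathbb E\|\nabla F(\hat\theta)\|^2=O(\epsilon^2)$ in

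$$O\Big(\frac{\Delta L^{1/2}L_2^{1/4}}{\epsilon^{7/4}}\Big(1+\frac{N^{3/4}}S+\frac N{SK}\Big)+\frac{\Delta L_2^{1/2}\sigma^2}{SK\epsilon^{7/2}}\Big)\quad\text{expected rounds}.$$

## 6 Conclusion

We extended the FedNSAM convergence guarantee to every radius and determined the optimal rate. Global momentum both accelerates the method and makes future query points predictable, which is what makes local steps useful.

The guarantees concern FedRay rather than unmodified FedNSAM. They measure Goldstein stationarity, which does not certify low sharpness. FedRay uses the problem constants, and a client may upload up to $K$ vectors per round. The lower bound is proved for the mean-square Assumptions 1–2; we do not claim it for their client-wise versions.

## Appendix A: Basic Conventions

Throughout, $C$ and $c$ denote positive absolute constants. Replacing $F_i(\theta)$ by $L\epsilon^{-2}F_i(\epsilon\theta/L)$, we assume $L=\epsilon=1$. The gap, heterogeneity, noise variance and radius become $D$, $n$, $\nu$ and $\kappa-1$. By Jensen's inequality, $F$ is $1$-smooth.

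The estimator $\mathrm{Batch}(x;B,\Sigma)$ draws $b=\min\{N,\max\{S,\lceil B\rceil\}\}$ distinct clients uniformly. It averages $k=\max\{1,\lceil\Sigma/b\rceil\}$ stochastic gradients at $x$ from each. The estimator $\mathrm{Diff}(x,x';B,\Sigma)$ does this at $x$ and at $x'$ with the same clients, and subtracts.

**Lemma 1.** *These estimators are unbiased for $\nabla F(x)$ and $\nabla F(x)-\nabla F(x')$. Their variances are at most $n/B+\nu/\Sigma$ and $\|x-x'\|^2/B+2\nu/\Sigma$, respectively. The first term is absent if $b=N$, and $0/0$ means $0$. Each takes $O(1+\min\{N,B\}/S+\Sigma/(SK))$ rounds.*

*Proof.* Client sampling contributes at most $1/b$ times the population variance, and nothing if $b=N$. If $b<N$, then $b\ge B$. Noise contributes at most $\nu/(bk)$ per point. Finally, $\lceil b/S\rceil\lceil2k/K\rceil$ rounds suffice, where $b\ge S$ and $bk\le b+\Sigma$. ∎

With independent uniform cohorts and $K\ge2$, averaging over $O(1+B/S+\Sigma/(SK))$ rounds gives the same variance bounds. Regimes I and II below use only these estimators. This justifies the remark after Table 1.

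## Appendix B: Main Lemmas

Order the random draws by step. At step $t$ come first $s_t$, then any stored estimate first used at that step, and then the fresh batches. In every regime, $g_t$ depends only on the draws of steps $1,\dots,t$. Executing some queries early therefore does not change their joint law, and $s_t$ is independent of $\theta_{t-1}$, $m_{t-1}$ and $d_t$.

Write $g_t=\nabla F(y_t)+\delta_t+\xi_t$. Here $\delta_t$ is fixed before the fresh batches are drawn, and $\xi_t$ has conditional mean zero. All second moments are finite, by induction and smoothness. Let $e(t)$ be the epoch of step $t$, and let $X,Y,\bar\delta,\bar\xi$ be the averages over $t=1,\dots,R$ of

$$\mathbb E\|m_{t-1}\|^2,\qquad \mathbb E\|m_{t-1}-V_{e(t)}\|^2,\qquad \mathbb E\|\delta_t\|^2,\qquad \mathbb E\|\xi_t\|^2.$$

Jensen's inequality gives $\sum_t\mathbb E\|V_{e(t)}\|^2\le\lambda^2RX$. Also

$$\|d_t\|^2=(1-\tfrac1W)\|m_{t-1}\|^2+\tfrac1W\|V_{e(t)}\|^2-\tfrac1W(1-\tfrac1W)\|m_{t-1}-V_{e(t)}\|^2.$$

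Since $1-\lambda^2\ge1/J$ and $W\ge2$, it follows that

$$\frac1R\sum_t\mathbb E\|d_t\|^2\le\Big(1-\frac1M\Big)X-\frac Y{2W}.\tag{2}$$

**Lemma 2** (Energy). $\dfrac X{4M}+\dfrac Y{4W}\le M+M\bar\delta+\bar\xi$.

*Proof.* Integration by parts against the density $e^{-s}$ gives

$$\mathbb E[F(y_t)-F(\theta_{t-1})]=\mathbb E\langle\nabla F(y_t),d_t\rangle.$$

Smoothness and the momentum update give

$$F(\theta_t)\le F(y_t)-\langle\nabla F(y_t),g_t\rangle+\tfrac12\|g_t\|^2,\qquad \tfrac12\|m_t\|^2=\tfrac12\|d_t\|^2-\langle g_t,d_t\rangle+\tfrac12\|g_t\|^2.$$

Adding these three relations yields

$$\mathbb E\big[F(\theta_t)+\tfrac12\|m_t\|^2\big]\le\mathbb E\big[F(\theta_{t-1})+\tfrac12\|d_t\|^2-\langle\delta_t+\xi_t,m_t\rangle\big].$$

We have $-\mathbb E\langle\xi_t,m_t\rangle=\mathbb E\|\xi_t\|^2$ and $|\langle\delta_t,m_t\rangle|\le M\|\delta_t\|^2+\|m_t\|^2/(4M)$. Sum over $t$, and use (2) together with $\sum_t\mathbb E\|m_t\|^2=RX+\mathbb E\|m_R\|^2$. The remaining coefficient of $\mathbb E\|m_R\|^2$ on the left is positive, so this term can be dropped. Divide by $R$ and use $D/R\le M$. ∎

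**Lemma 3** (Displacements).

$$\frac1R\sum_t\mathbb E\|y_t-z_t\|^2\le10W^2Y,\qquad \sum_{t<R}\mathbb E\|\theta_t-\theta_{t-1}\|^2\le4RX.$$

*Proof.* With $r$ ranging over the steps of epoch $e=e(t)$,

$$y_t-z_t=\sum_{r\le t}s_r(d_r-V_e)-\sum_{r<t}\big[(d_r-V_e)-(m_r-V_e)\big].$$

Since $\|d_r-V_e\|\le\|m_{r-1}-V_e\|$, this has norm at most $\sum_r(s_r+2)\|m_{r-1}-V_e\|$. Cauchy–Schwarz and $\mathbb E(s_r+2)^2=10$ give the first claim. The second follows from $\theta_t-\theta_{t-1}=(s_t-1)d_t+m_t$, $\mathbb E(s_t-1)^2=1$ and (2). ∎

**Lemma 4** (Output). *Suppose that*

$$\bar\delta\le C+\frac X{8M^2},\qquad \bar\xi\le CM+\frac X{16M}+\frac Y{8W}.\tag{3}$$

*Then, for $I=\{a+1,\dots,a+M\}$,*

$$\mathbb E\Big\|\frac1M\sum_{t\in I}\nabla F(y_t)\Big\|^2=O(1),\qquad \mathbb E\,\mathrm{diam}\{y_t:t\in I\}^2=O(M^4).$$

*Proof.* Lemma 2 and (3) give $X/(16M)+Y/(8W)=O(M)$. Hence $X=O(M^2)$, $\bar\delta=O(1)$ and $\bar\xi=O(M)$.

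Set $u_0=0$. For $t=eW+j$ with $1\le j\le W$, set

$$u_t=\Big(1-\frac jW\Big)V_e+\frac\lambda W\sum_{r=eW+1}^t m_{r-1}.$$

Convexity gives $\sum_t\mathbb E\|u_t\|^2\le2RX$. Since $u_{eW}=V_e$, we have $u_t-u_{t-1}=(\lambda m_{t-1}-V_{e(t)})/W$ for every $t$. Therefore

$$g_t=(m_{t-1}+u_{t-1})-(m_t+u_t)-m_{t-1}/M.\tag{4}$$

Because $R\ge2M$, each index $a+j$ takes any given value with probability at most $2/R$. Telescoping (4) then gives $\mathbb E\|\frac1M\sum_Ig_t\|^2=O(X/M^2)$. Convexity gives $\mathbb E\|\frac1M\sum_I\delta_t\|^2\le2\bar\delta$. Martingale orthogonality gives $\mathbb E\|\frac1M\sum_I\xi_t\|^2\le2\bar\xi/M$. This proves the first bound.

The diameter is at most $2\sum_I(\|\theta_t-\theta_{t-1}\|+s_t\|d_t\|)$. By Lemma 3 and (2), its second moment is $O(M^2X)$. ∎

## Appendix C: Proof of Theorem 1

We choose $\sqrt\kappa\le M\le4\sqrt\kappa$ and call each group of $J$ consecutive epochs a *window*. There are $E=R/M=O(1+D/\kappa)$ windows. We verify (3) and count rounds in three regimes. In Regimes I and III we use

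$$g_t=G_t+\mathrm{Diff}(y_t,z_t;\,80W^3,\,\nu/M).\tag{5}$$

By Lemmas 1 and 3, the Diff term contributes at most $Y/(8W)+2M$ to $\bar\xi$. Its cost per window is

$$O\big(M+MW^3/S+\nu/(SK)\big)\quad\text{rounds}.\tag{6}$$

**Regime I: $\kappa^2\le\bar n$.** Here $\mathcal C=\kappa\sqrt{\bar n}\ge\kappa^2$. Take $J=1$ and $W=\lceil\sqrt\kappa\rceil+1$. Then $V_e=0$, $z_t=\theta_{eM}$ throughout epoch $e$, and $MW^3=O(\mathcal C)$.

Let $h=\lfloor\log_2(\sqrt{\bar n}/\kappa)\rfloor$. We use one estimate $G_t=G^{(e)}$ per epoch. If $2^h$ divides $e$, set $G^{(e)}=\mathrm{Batch}(\theta_{eM};n,\nu)$. Otherwise let $2^j$ be the largest power of two dividing $e$, and set

$$G^{(e)}=G^{(e-2^j)}+\mathrm{Diff}\big(\theta_{eM},\theta_{(e-2^j)M};\,B_j,\,2^{j/2}\nu\big),\qquad B_j=80M^44^j2^{(h-j)/2}.$$

The error $\delta_t=G^{(e)}-\nabla F(\theta_{eM})$ is a sum of orthogonal martingale increments: one from a Batch, and at most one from each level $j<h$. The Batch and all noise terms contribute at most $2+2\sum_j2^{-j/2}=O(1)$ to $\bar\delta$.

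The level-$j$ differences span disjoint intervals of $2^jM$ steps, and each is used in at most $2^j$ epochs. By Cauchy–Schwarz and Lemma 3, their client sampling errors contribute at most

$$\frac1E\sum_{j<h}\frac{2^j\cdot2^jM\cdot4RX}{B_j}=\frac X{20M^2}\sum_{j<h}2^{-(h-j)/2}\le\frac X{8M^2}.$$

Thus (3) holds. Level $j$ is computed at most $E/2^j$ times, and the Batch at most $1+E/2^h$ times. Their total cost is

$$O\Big(E\Big[1+\frac{M^42^h+\bar n2^{-h}}S+\frac\nu{SK}\Big]+\frac{\bar n}S\Big),$$

and $M^42^h+\bar n2^{-h}=O(\mathcal C)$.

**Regime II: $\kappa^2>\bar n$ and $n\le N^{3/4}\sqrt\kappa$.** Here $\mathcal C=n$. Take $J$ and $W$ as above and $g_t=\mathrm{Batch}(y_t;n/M,\nu/M)$. Then $\delta_t=0$ and $\bar\xi\le2M$. A window costs $O(M+n/S+\nu/(SK))$ rounds.

**Regime III: $\kappa^2>\bar n$ and $n>N^{3/4}\sqrt\kappa$.** Here $\bar n=N$ and

$$\mathcal C=N^{3/4}\sqrt\kappa,\qquad \mathcal G=\nu+\min\{n,(N\kappa)^{2/3},N\sqrt\kappa\}.$$

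Take $W=\lceil N^{1/4}\rceil+1$ and $J=\lceil\sqrt\kappa/W\rceil$. Then $MW^3+NJ=O(\mathcal C)$. We use the cheaper of two estimators on the ray. Both have $\delta_t=0$ and are conditionally independent of the Diff term in (5).

*(a) Direct estimator.* Set $G_t=\mathrm{Batch}(z_t;n/M,\nu/M)$. Its variance is at most $2M$, so (3) holds. It uses $O(SM+\min\{NM,n\}+\nu)$ gradients per window.

*(b) Table estimator.* Put $H=\lceil(N/M)^{1/3}\rceil$ and $b=\lceil32H^2M+\nu/M\rceil$. If $M>N$ or $b>N$, then $NM=O((N\kappa)^{2/3}+\nu)$ and we use (a).

Otherwise, split each epoch into segments of $H$ steps, the last possibly shorter. At the first step $t'$ of a segment, every client supplies one stochastic gradient $c_i$ at $z_{t'}$. For each step $t$ of the segment, draw a uniform set $\mathcal S_t$ of $b$ clients and put

$$G_t=\frac1N\sum_ic_i+\frac1b\sum_{i\in\mathcal S_t}\big(\widehat\nabla F_i(z_t)-c_i\big),$$

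where $\widehat\nabla F_i$ is a fresh stochastic gradient. Given the table, $G_t$ is unbiased. Its expected variance is at most $(2\mathbb E\|z_t-z_{t'}\|^2+3\nu)/b$, and $\mathbb E\|z_t-z_{t'}\|^2\le H^2\mathbb E\|V_{e(t)}\|^2$. Its contribution to $\bar\xi$ is therefore at most

$$\frac{2H^2X+3\nu}b\le\frac X{16M}+3M,$$

and (3) holds. The number of gradients per window is at most $Mb+N(M/H+J)=O((N\kappa)^{2/3}+\nu+NJ)$.

*Scheduling.* The cheaper estimator uses $O(SM+NJ+\mathcal G)$ gradients per window. All its queries in an epoch are known when the epoch starts. If client $i$ has $l_i$ of them, it needs $v_i=\lceil l_i/K\rceil$ visits.

List the visits client by client and deal them cyclically into $\max\{\max_iv_i,\lceil\sum_iv_i/S\rceil\}$ rounds. No round receives more than $S$ visits or the same client twice. Under either estimator,

$$\sum_iv_i\le N+\frac1K\sum_il_i,\qquad \max_il_i\le2W+\frac{W\nu}{MS}.$$

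Together with (6), a window thus costs $O(M+\mathcal C/S+\mathcal G/(SK))$ rounds.

**Completing the proof.** Return to the original units. Run the construction with accuracy $c\epsilon$ in the definitions of $D,n,\nu$, keeping $\kappa$ unchanged. This changes the cost by a constant factor. For small enough $c$, Lemma 4 bounds the root mean square of the averaged gradient by $\epsilon/8$, and that of the diameter by $(\rho+\epsilon/L)/8$.

If $\rho\le\epsilon/L$, smoothness gives $\mathbb E\|\nabla F(\hat\theta)\|^2\le\epsilon^2$ after one run. Otherwise the diameter is at most $\rho$ with probability at least $15/16$. On that event the points $y_t$, $t\in I$, are admissible in Definition 1. Repeating until it occurs multiplies the expected cost and the second-moment bound by at most $16/15$. ∎

## Appendix D: Proof of Theorem 2

### D.1 A Common Template

Fix integers $\ell,P\ge1$, and put $Q=\ell P$ and $r=\ell^{-3/2}/8$. We construct functions $f,h_1,\dots,h_Q$ of $(\tau,x)\in\mathbb R\times\mathbb R^Q$ and set $f_\gamma=f+\sum_j\gamma_jh_j$.

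For $\mathcal R\subseteq[Q]$, let $\Pi_{\mathcal R}$ set the coordinates of $x$ outside $\mathcal R$ to zero, and write $\Pi_j=\Pi_{[j]}$. Call $x$ *$\mathcal R$-small* if $|x_j|<r/2$ for all $j\notin\mathcal R$. Each construction specifies a number $\Lambda$, a notion of *incomplete* set, and a rule $(\mathcal R,\gamma,\tau)\mapsto\mathcal R'\supseteq\mathcal R$. It has the following properties.

- **(P1)** $f(0)-\inf f\le CP$, and $\nabla f$ is bounded and $C\ell^2$-Lipschitz.
- **(P2)** $\|\nabla h_j\|\le C\sqrt\ell$, and $\nabla h_j$ is $C\Lambda$-Lipschitz. At each point at most two of the $\nabla h_j$ are nonzero.
- **(P3)** If $\mathcal R$ is incomplete and $x$ is $\mathcal R$-small, there is a vector $v=(v_\tau,v_x)$ with $\|v\|\le C$ and $\langle v_x,x\rangle\le C\sqrt\ell$ such that $\langle v,\nabla f\rangle\le-1$ on the unit ball around $(\tau,x)$.
- **(P4)** If $x$ is $\mathcal R$-small, then $f_\gamma=f_\gamma\circ\Pi_{\mathcal R'}$ near $(\tau,x)$.

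Fix three smooth scalar functions:

- $\alpha$ satisfies $0\le\alpha'\le1$ and $|\alpha|\le7$. It is the identity on $[-6,6]$, and $\alpha'=0$ outside $[-8,8]$.
- $\beta$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.
- $\omega$ is nonincreasing, equals $0$ on $[-1,\infty)$, and has slope $-1$ on $(-\infty,-2]$.

In particular, $\omega'-\alpha'\le-1$ on $(-\infty,6]$.

### D.2 The Chain, with $\Lambda=\ell^2$

This instance ignores $\tau$. Split $x$ into $P$ consecutive blocks $(x_{b,1},\dots,x_{b,\ell})$ and write $u_b=x_{b,\ell}$. Put $t_{b,j}=\sqrt\ell\,x_{b,j}+j/\ell$ for $j<\ell$, and $t_{b,\ell}=u_b+1$. Define

$$p_b=\min_{w\ge0,\ \sum_jw_j=1}\Big\{\sum_jw_jt_{b,j}+\frac{\|w\|^2}{4\ell}\Big\},\qquad f=\sum_{b=1}^P\big[\omega(p_b)-\beta(u_{b-1})(7+\alpha(p_b))\big],$$

with the convention $\beta(u_0)=1$.

The gradient of $p_b$ in $t_b$ is the minimizer $w$, which is $2\ell$-Lipschitz in $t_b$. The optimality conditions give $w_j=0$ whenever $t_{b,j}\ge\min_kt_{b,k}+1/(2\ell)$. Also $0\le p_b-\min_kt_{b,k}\le1/4$.

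*Proof of (P1).* As a function of $x$, $p_b$ is $\sqrt\ell$-Lipschitz and $2\ell^2$-smooth. Each coordinate occurs in at most two summands of $f$. Hence $f$ is $C\ell^2$-smooth and $|\partial_jf|\le C\sqrt\ell$. Moreover $f(0)\le0$ and $f\ge-14P$.

*Chain property.* We claim that, for $j\ge1$,

$$|x_k|\le r\ \text{ for all }k\ge j\quad\Longrightarrow\quad f(x)=f(\Pi_jx).\tag{7}$$

Consider a coordinate $(b,i)$ after coordinate $j$. If $i\ge2$, then $t_{b,i}-t_{b,i-1}\ge3/(4\ell)$, so $w_i=0$. If $i=1$, then $\beta(u_{b-1})=0$, and $p_b>0$ gives $\omega'(p_b)=0$. If $i=\ell$, we also have $\beta'(u_b)=0$. So all partial derivatives after the $j$-th vanish, and integrating along a segment gives (7).

*Proof of (P2).* Define

$$h_j=\Theta_j\cdot(f-f\circ\Pi_{j-1}),\qquad \Theta_j(x)=\Big(1-\frac4{r^2}\sum_{k\ge j}(|x_k|-r/2)_+^2\Big)_+^2.$$

The inner sum is a squared distance to a cube. Hence $\|\nabla\Theta_j\|\le C/r$, and $\nabla\Theta_j$ is $C/r^2$-Lipschitz.

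On the convex set $\{\Theta_j>0\}$ we have $|x_k|<r$ for all $k\ge j$. There, by (7), the second factor of $h_j$ equals $f\circ\Pi_j-f\circ\Pi_{j-1}$. It has size at most $C\sqrt\ell\,r$, gradient norm at most $C(\sqrt\ell+\ell^2r)=O(\sqrt\ell)$, and smoothness $C\ell^2$. Outside that set $\nabla h_j=0$. The product rule gives both bounds in (P2).

By (7), $\nabla h_j(x)\ne0$ also requires $j=1$ or $|x_{j-1}|>r$. So at most one $\nabla h_j$ is nonzero at any point.

*Proof of (P3).* Call $\mathcal R$ incomplete if $Q\notin\mathcal R$. Then $u_P<3$. Let $b$ be the first block with $u_b<3$. Throughout the unit ball, $\beta(u_{b-1})=1$, $t_{b,\ell}\le5$ and $p_b\le6$.

Let $v$ equal $1$ on $u_b$, equal $1/\sqrt\ell$ on the other coordinates of block $b$ that are at most $7$ at the center, and equal $0$ elsewhere. The omitted coordinates of the block have $t_{b,j}>6$ on the ball, hence weight zero. So $\langle v,\nabla p_b\rangle=1$. The next summand of $f$ is nonincreasing in $u_b$. Therefore $\langle v,\nabla f\rangle\le\omega'(p_b)-\alpha'(p_b)\le-1$. Also $\|v\|\le\sqrt2$ and $\langle v,x\rangle\le7\sqrt\ell+3$.

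*Proof of (P4).* We use only sets $\mathcal R=[k]$, and vectors $\gamma$ in which at least one of any two consecutive entries is $-1$. Set $\mathcal R'=[k]$ if $k=Q$ or $\gamma_{k+1}=-1$, and $\mathcal R'=[k+1]$ otherwise.

Suppose $\gamma_{k+1}=-1$. On the open set of $[k]$-small points:

- $h_j=0$ for $j\ge k+2$, by (7);
- $f-h_{k+1}=f\circ\Pi_k$, because $\Theta_{k+1}=1$;
- $h_j=h_j\circ\Pi_k$ for $j\le k$, by (7) and $\Theta_j=\Theta_j\circ\Pi_k$.

Since $h_j\circ\Pi_k=0$ for $j>k$, we obtain $f_\gamma=f_\gamma\circ\Pi_k$. This function involves only $\gamma_1,\dots,\gamma_k$. If $\gamma_{k+1}\ne-1$, either $k+1=Q$ or the same argument applies at $k+1$.

### D.3 The Ring, with $\Lambda=\ell^{3/2}$

In this instance $\tau$ is a periodic clock. Each coordinate $x_k$ is a key that can be discovered only near one clock position. The hidden terms are smoother than in the chain, which yields a stronger bound on gradient evaluations.

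Assume $P\ge32\ell^2$. Fix a smooth bump with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and supported inside $(-1,1)$. Let $\chi$ be its $Q$-periodic extension, with mean $\bar\chi\le2/Q$. Define $\psi$ by $\psi'=\chi-\bar\chi$ and $\min\psi=0$. Then $\psi$ is $Q$-periodic and $0\le\psi\le2$.

Put $A=2+28\|\chi'\|_\infty$, $\tau_k=\ell\tau-k$ and $\bar x_k=\ell^{3/2}x_k$. Define

$$f=\frac1\ell\sum_{k=1}^Q\big[\omega(\bar x_k)-\chi(\tau_k)\alpha(\bar x_k)-A\psi(\tau_k)\beta(\bar x_k)\big],\qquad h_k=-\frac{\chi(\tau_k)\,\alpha(\ell x_k)}{\sqrt\ell}.$$

Call $k$ *exposed* if $\tau_k\in\operatorname{supp}\chi$. At most two keys are exposed at any $\tau$. Differentiating gives

$$\partial_\tau f=-\sum_k\big[\chi'(\tau_k)\alpha(\bar x_k)+A(\chi(\tau_k)-\bar\chi)\beta(\bar x_k)\big],\tag{8}$$

$$\partial_kf=\sqrt\ell\,\big[\omega'(\bar x_k)-\chi(\tau_k)\alpha'(\bar x_k)-A\psi(\tau_k)\beta'(\bar x_k)\big]\le0.\tag{9}$$

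*Proof of (P1) and (P2).* We have $f(0)=0$ and $f\ge-(14+2AQ)/\ell$. The gradient is bounded by (8) and (9). The $xx$ block of the Hessian is diagonal with entries $O(\ell^2)$, and the $\tau\tau$ entry is $O(\ell)$. The mixed row has norm $O(\ell^{3/2})$, since $\sum_k[\chi'(\tau_k)^2+\psi'(\tau_k)^2]=O(1)$. Property (P2) follows directly from the formula for $h_k$.

*Proof of (P3).* Call $\mathcal R$ incomplete if $|\mathcal R|\le Q/8$. At the center of the ball, define

$$\mathcal N=\{k:\operatorname{dist}(\tau_k,Q\mathbb Z)\le\ell+1,\ x_k\le3\},\qquad v=\big(1,\ A\ell^{-1/2}\mathbf 1_{\mathcal N}\big).$$

Since $|\mathcal N|\le5\ell$, both size bounds on $v$ hold.

Now evaluate at any point of the unit ball. At most $Q/8+4\ell^3\le Q/4$ keys have $\bar x_k>1$ there. Choose $k^*$ with $\operatorname{dist}(\tau_{k^*},Q\mathbb Z)\le\frac12$. By (8),

$$\partial_\tau f\le14\|\chi'\|_\infty+A/2-A\beta(\bar x_{k^*})=A-1-A\beta(\bar x_{k^*}).$$

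If $\bar x_{k^*}\ge2$, this is at most $-1$. Otherwise $k^*\in\mathcal N$, and (9) gives $\partial_{k^*}f\le-\sqrt\ell$. That coordinate then contributes at most $-A$ to $\langle v,\nabla f\rangle$. All other keys contribute nonpositive amounts, so $\langle v,\nabla f\rangle\le-1$ in both cases.

*Proof of (P4).* Let $\mathcal R'$ be $\mathcal R$ together with the exposed keys that have $\gamma_k\ne-1$. When $|\bar x_k|<1$, the terms of $f_\gamma$ involving $x_k$ add up to $(1+\gamma_k)h_k$. For $k\notin\mathcal R'$ this vanishes locally. Locally, $f_\gamma$ depends on $\gamma_k$ only for exposed keys.

### D.4 Clients and Random Rotation

We use three models.

- **Chain.** Let $q=N/a$ for an integer $1\le a\le N/2$, and call such $q$ admissible. Split the clients into two nearly equal halves. Independently for each $j$, draw a uniform set $O_j$ of $a$ owners, from the first half for odd $j$ and from the second for even $j$. Client $i$ has $\gamma_j=q\mathbf 1[i\in O_j]-1$ and exact gradients.
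- **Owned ring.** Let $q=N$. Each key has one independent uniform owner. The coefficients are defined in the same way, and gradients are exact.
- **Noisy ring.** Let $\ell=1$ and $q\ge1$. All clients have loss $f$. Each query draws $Z\sim\mathrm{Bernoulli}(1/q)$ and uses $\gamma_j=qZ-1$ for all $j$.

In each model, $\gamma_j$ has mean zero and mean square at most $q$, over clients or over $Z$. By (P2), the first two models have heterogeneity at most $C\ell q$. They satisfy Assumption 1 with constant $C(\ell^2+\Lambda\sqrt q)$, because at most four $h_j$ enter a gradient difference. The third model has smoothness at most $C$ and noise variance at most $Cq$.

Let $U\in\mathbb R^{d\times Q}$ have uniformly random orthonormal columns. Replace $f_\gamma$ by

$$\hat f_\gamma(\tau,\theta)=f_\gamma(\tau,U^\top\pi(\theta))+\frac\mu2\|\theta\|^2,\qquad \pi(\theta)=R_*\,\alpha(\|\theta\|/R_*)\frac\theta{\|\theta\|}.$$

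Here $\mu=c/\sqrt\ell$ and $R_*=2+(G_*+1)/\mu$, where $G_*$ bounds all the gradients $\nabla f_\gamma$ in use. The map $\pi$ is the identity on the ball of radius $R_*$, and $\|\pi\|\le7R_*$. Its Jacobian has norm at most $1$ and is $C/R_*$-Lipschitz. The gap, smoothness and variance bounds above therefore persist up to constants. Write $\hat f$ for the mean function, and start the algorithm at the origin.

**Lemma 5.** *If $\mathcal R$ is incomplete and $U^\top\pi(\theta)$ is $\mathcal R$-small, then every average of gradients of $\hat f$ over the unit ball around $(\tau,\theta)$ has norm at least an absolute constant $c_0>0$.*

*Proof.* If $\|\theta\|\le R_*-1$, then $\pi$ is the identity on that ball. By (P3), the derivative along $(v_\tau,Uv_x)$ is at most $-1+C\mu\sqrt\ell\le-\frac12$ throughout the ball. Otherwise, the derivative along $(0,\theta/\|\theta\|)$ is at least $\mu(R_*-2)-G_*=1$ throughout the ball. ∎

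Define a *simulated run* as follows. The predecessors of a query are the queries of earlier rounds and the earlier queries of the same client. Its known set $\mathcal R$ is the union of the sets revealed by its predecessors. The query reveals $\mathcal R'$ and is answered with $f_\gamma\circ\Pi_{\mathcal R'}$ in place of $f_\gamma$. The output has every query as a predecessor.

**Lemma 6.** *Fix a bound on the number of rounds. For large enough $d$, with probability at least $0.99$, the real and simulated runs agree and $U^\top\pi(\theta)$ at the output is small for its known set.*

*Proof.* Fix a simulated query, or the output, and an index $j$. If $j\notin\mathcal R$, changing only the column $U_j$ changes none of the predecessors or their answers, by induction. So the event $\{j\notin\mathcal R\}$, and the query on that event, are determined without $U_j$.

Given the other columns, $U_j$ is a uniform unit vector in a space of dimension $d-Q+1$. Chebyshev's inequality gives

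$$\Pr\big[j\notin\mathcal R,\ |\langle U_j,\pi(\theta)\rangle|\ge r/2\big]\le\frac{196R_*^2}{r^2(d-Q+1)}.$$

Take a union bound over all queries and all $j$. Outside this event, (P4) and induction show that the two runs agree. ∎

**Lemma 7.** *Let $T_0=cQ(1+q/S)$ for the chain and $T_0=cQq/(SK)$ for either ring. After at most $T_0$ simulated rounds, the revealed set is incomplete with probability at least $3/4$.*

*Proof. Chain.* Consecutive coordinates have disjoint owner sets, so each round reveals at most one new coordinate. Fix all randomness except $O_{k+1}$. After the round that reveals $k$, the run is determined until an owner of $k+1$ is selected. This happens within $t$ rounds with probability at most $tSa/\lfloor N/2\rfloor\le3tS/q$.

For $t=\lfloor q/(24S)\rfloor$ this probability is at most $1/8$. The expected number of revealed coordinates is therefore at most $Q/8+T_0/(t+1)\le Q/4$. Markov's inequality gives the claim.

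*Owned ring.* Each query tests whether its client owns each of at most two exposed keys. Fix all randomness except the owner of key $k$. The tests of $k$ are determined until the first success, so the first $\lfloor N/64\rfloor$ of them contain a success with probability at most $1/64$.

At most $128T_0SK/N$ keys receive more than $N/64$ tests. For small $c$, the expected number of revealed keys is thus at most $Q/32$. Apply Markov's inequality at $Q/8$.

*Noisy ring.* A query reveals at most $2Z$ keys. The expected total is at most $2T_0SK/q\le Q/32$, and we conclude in the same way. ∎

### D.5 Scaling and Choice of Parameters

Put $\kappa'=\max\{\kappa,\ell^2+\Lambda\sqrt q\}$, or $\kappa'=\kappa$ for the noisy ring. For a large absolute constant $C_1$, use the functions

$$w\mapsto\frac{2C_1\kappa'}{c_0}\,\hat f_\gamma\Big(\frac w{C_1\kappa'}\Big),\qquad\text{with }P=\lfloor cD/\kappa'\rfloor.$$

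The resulting instance has smoothness at most $1$ and gap at most $D$. For a small absolute $c_1$, Assumptions 2 and 3 hold if $\ell q\le c_1n$, or if $q\le c_1\nu$ for the noisy ring. Since $\rho\le C_1\kappa'$, Lemma 5 now gives $\|\nabla F\|_\rho\ge2$.

Suppose an algorithm uses at most $T_0/10$ rounds in expectation on every instance. It exceeds $T_0$ rounds with probability at most $1/10$. Apply Lemmas 5–7 to the run truncated at $T_0$. The output has $\|\nabla F\|_\rho\ge2$ with probability at least $1-\frac14-\frac1{10}-\frac1{100}>\frac12$. So the algorithm fails on some instance.

The number of rounds needed is therefore

$$\Omega\Big(\frac D{\kappa'}\,\ell\Big(1+\frac qS\Big)\Big)\ \text{ for the chain},\qquad \Omega\Big(\frac D{\kappa'}\,\frac{\ell q}{SK}\Big)\ \text{ for either ring}.$$

We make four choices of parameters. All have $\kappa'=O(\kappa+\sqrt{\bar n})$, and the rings have $\kappa'=O(\kappa)$ and $\ell^2\le\kappa$. The hypothesis on $D$ thus ensures $P\ge1$, and $P\ge32\ell^2$ for the rings.

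1. **Sequential steps.** Use the chain with $q=N/\lfloor N/2\rfloor\le3$ and $\ell=\lceil\sqrt\kappa\rceil$. The hypothesis on $n$ gives $\ell q\le c_1n$, and $\kappa'=O(\kappa)$. This yields $\Omega(D/\sqrt\kappa)$.

2. **Contacts.** Use the chain with the largest admissible $q\le\min\{N,c_1n\}$. Consecutive admissible values differ by a factor of at most two, so $q=\Theta(\bar n)$. Take
$$\ell=\max\big\{1,\lfloor\min\{c_1n/q,\ \kappa^{1/2}q^{-1/4}\}\rfloor\big\}.$$
If $\kappa^2\le q$, then $\kappa'=\Theta(\sqrt q)$ and the bound is $\Omega(D\sqrt{\bar n}/S)$. Otherwise $\kappa'=\Theta(\kappa)$ and $\ell q=\Omega(\min\{n,N^{3/4}\sqrt\kappa\})$. Both cases give $\Omega(D\mathcal C/(\kappa S))$.

3. **Noise.** If $c_1\nu\ge1$, the noisy ring with $q=c_1\nu$ gives $\Omega(D\nu/(\kappa SK))$. Otherwise item 1 covers this term.

4. **Gradient evaluations.** In Regimes I and II of Appendix C, $\mathcal G-\nu\le\mathcal C$, so item 2 suffices. It also suffices in Regime III when $c_1n<N$, since then $\mathcal G-\nu\le n=O(\mathcal C)$. In the remaining case, use the owned ring with
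$$\ell=\big\lfloor\min\{\sqrt\kappa,\ (\kappa^2/N)^{1/3},\ c_1n/N\}\big\rfloor\ge1.$$
Then $\ell^2+\ell^{3/2}\sqrt N\le2\kappa$ and $\ell N=\Omega(\min\{N\sqrt\kappa,(N\kappa)^{2/3},n\})$. This gives $\Omega(D(\mathcal G-\nu)/(\kappa SK))$.

The largest of these four bounds is at least a quarter of their sum, which proves Theorem 2. ∎
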